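# Hiding a Minority in a Mixture of Ranking Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well one can learn the central ranking of a small group, of weight $w$, in a mixture of two Mallows models over $n$ elements. When the sample size lies between roughly $1/w$ and $1/w^2$, the data determine this ranking up to $\tilde\Theta((1-\phi)^{-2})$ inversions. We show that the best error achievable with polynomially many statistical queries is $n^{1/2\pm o(1)}(1-\phi)^{-4/3}$, and we attain it in polynomial time. This holds whenever $n^{-1/4}\le 1-\phi\le 1/2$. For constant $\phi$, the lower bound extends to all polynomial time algorithms under planted clique conjectures. To our knowledge, this is the first statistical-computational gap for a mixture of two Mallows models.

## 1 Introduction

The Mallows model [Mal57] describes a population whose members hold noisy copies of one central ranking $\pi$. A ranking $\sigma$ has probability proportional to $\phi^{d(\sigma,\pi)}$, where $d$ is the Kendall-Tau distance and $\phi=e^{-\theta}\in(0,1)$. A population with several opinions is described by a mixture of such models.

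Awasthi, Blum, Sheffet and Vijayaraghavan [ABSV14] learned a mixture of two Mallows models with time and samples polynomial in $n$, in the noise parameters, and in the inverse of the smaller weight $w$. Chierichetti et al. [CDKL15] analyzed clustering for well-separated centers. Liu and Moitra [LM18] handled any constant number of components. For a common known $\phi$, Mao and Wu [MW22] reduced the sample size to $\mathrm{poly}(1/\theta,1/w)\log n$. The lower bounds in these works are information-theoretic, or concern restricted queries. They leave open whether an efficient algorithm can use a sample from two components as well as an inefficient one.

In this work we show that it cannot, in the senses made precise below, and we determine how much is lost. The minority begins to appear in the data at $1/w$ samples. At about $1/w^2$ samples, its ranking can be read from pairwise frequencies. Our results concern the range in between.

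**Informal Theorem.** *Let the sample size lie between $\mathrm{poly}(1/\theta,\log n)/w$ and $n^{-\delta}/w^2$. The smallest Kendall-Tau error with which the minority's ranking can be learned is*

- *$\tilde\Theta(\theta^{-2})$ with unlimited computation;*
- *$n^{1/2\pm o(1)}\theta^{-4/3}$ with polynomially many statistical queries. This error is attained in polynomial time.*

*For constant $\phi$, no polynomial time algorithm has error $n^{1/2-\Omega(1)}$ unless the bipartite planted clique conjecture fails.*

For example, take $\phi=1/2$, $w=n^{-1/2}$, and centers at distance at least $n^{0.49}$. Then $\tilde O(\sqrt n)$ samples determine both centers exactly, while a polynomial time algorithm needs $n^{1-o(1)}$. For these parameters the ordinary planted clique conjecture suffices.

**Intuition and a Naïve First Attempt.** Let the minority swap $s$ disjoint adjacent pairs of the majority's ranking. Such pairs behave as independent coins of bias about $\theta$, as in the lower bounds of [LM18, MW22]. At constant noise, the mixture then resembles the planted biclique distribution of Feldman et al. [FGRVX17], and this is the source of the factor $\sqrt n$.

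This construction hides only about $\sqrt n/\theta$ inversions. Beyond that, counting the swapped pairs in a sample reveals its group. In the other direction, counting all inversions in a sample is only guaranteed to reveal its group at distance about $\sqrt n/\theta^2$. The true threshold lies strictly between the two.

**Handling high noise.** Our hard instance moves $s$ elements by $D$ places each, in random directions, creating $sD$ inversions. Heuristically, this leaves two traces in a sample. The number of inversions among nearby elements grows by $\theta sD$, against fluctuations of $\sqrt{nD}$. The total number of inversions grows by $\theta sD^2$, against fluctuations of $\sqrt n/\theta$. The two constraints balance at $D=\theta^{-2/3}$, where $sD=\sqrt n\,\theta^{-4/3}$.

**Overview of Techniques.** The lower bound rests on an identity. The product of the likelihood ratios of two moves is the likelihood ratio of a third ranking, corrected on a single pair. This lets us compute their correlation and see its leading term cancel on average. We finish with the average-correlation method of [FGRVX17], in a moment form related to [BBHLS21].

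The algorithm must handle every ranking, including those whose effects on a statistic cancel one another. We start from a two-term test on consecutive positions, of the kind used in [LM18]. Its terms have nonnegative means, so nothing cancels, but consecutive positions alone give too weak a signal. We show that the waiting time for an element has a distribution close to a low-degree polynomial. We can therefore spread the test over about $1/\theta$ positions, keeping its mean and lowering its variance. Polynomial extrapolation plays a related role in population recovery [MS13].

Computational gaps are known for other ranking problems, such as finding a ranked community in a random digraph [KSWY24]. Those results do not concern independent samples of full rankings.

**The separation condition.** Awasthi et al. observe that clustering by the position of a single element works once $\|\pi_1-\pi_2\|_\infty=\tilde\Omega(1/(w\theta))$. At constant noise we find what this kind of separation is worth. Separation $A$ lowers the polynomial time sample complexity to about $1/w+\phi^A/w^2$, and conditionally no further.

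**Future Directions.** We prove the exponent $4/3$ for statistical queries. Deriving it from planted clique is open. Our algorithm for high noise assumes a common known $\phi$, and we remove this assumption only at constant noise. The range $\theta<n^{-1/4}$ is also open.

**Organization.** Section 2 collects properties of the model and Section 3 states the results. Sections 4 and 5 prove the lower bounds. Sections 6 and 7 analyze the algorithm, and Section 8 completes the proofs.

## 2 Notations and Properties of the Mallows Model

We write $\sigma(x)$ for the position of element $x\in[n]$, and $\sigma^{ab}$ for $\sigma$ with elements $a,b$ exchanged. For an event $F$, let $F^{ab}=\{\sigma:\sigma^{ab}\in F\}$. Let $z_{ab}(\sigma)=1$ if $a$ precedes $b$, and $-1$ otherwise. The Mallows model with center $\pi$ is $M_\pi$, with expectation $\mathbf E_\pi$. The *$\pi$-gap* of a pair is $|\pi(a)-\pi(b)|$, and $\mathrm{Inv}(\pi)$ is the set of pairs $a<b$ with $\pi(a)>\pi(b)$.

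Throughout, $n\to\infty$, the constant $\alpha>0$ is fixed, and
$$n^{-1/4}\le\theta\le\log2,\qquad w=n^{-\alpha}\le\theta/10 .$$
We set
$$\rho=\frac{1-\phi}{1+\phi}=\Theta(\theta),\qquad D=\lfloor\theta^{-2/3}\rfloor,\qquad \ell=\lceil\theta^{-1}\log^2n\rceil .$$
Note that $\theta D\le1$ and $\theta^2D^3\le1$. A quantity is *negligible* if it is $n^{-\omega(1)}$, uniformly in the parameters. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. The letters $c,C$ denote positive constants.

**Fact 2.1** (standard; see [Mal57, DPR04, BM09, ABSV14]). *Let $\sigma\sim M_\pi$.*

*(a) Given a prefix of $\sigma$, the rest is a Mallows ranking whose center is $\pi$ restricted to the remaining elements. The $k$-th of these comes next with probability proportional to $\phi^{k-1}$.*

*(b) Let $V_j$ count the elements that precede $\pi^{-1}(j)$ in $\pi$ and follow it in $\sigma$. The $V_j$ are independent, $\Pr(V_j=v)\propto\phi^v$ for $0\le v<j$, and $\sum_jV_j=d(\sigma,\pi)$. The relative order of $\pi^{-1}(i),\dots,\pi^{-1}(j)$ is a Mallows ranking and is determined by $V_i,\dots,V_j$. In particular, disjoint intervals of $\pi$ have independent orders.*

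*(c) If $a$ precedes $b$ in both $\pi$ and $\sigma$, then $M_\pi(\sigma^{ab})\le\phi M_\pi(\sigma)$. Equality holds if $a,b$ are adjacent in $\pi$ or in $\sigma$. Hence, if $a$ precedes $b$ in $\pi$ and $G=G^{ab}$, then $\mathbf E_\pi[1_Gz_{ab}]\ge\rho M_\pi(G)$.*

*(d) $\Pr(|\sigma(x)-\pi(x)|\ge t)\le2\phi^t/(1-\phi)$. So w.o.p. every element is displaced by less than $\ell$.*

*(e) $\mathbf E_\pi z_{ab}=h(\pi(b)-\pi(a))$, where $h$ is odd and, for $g\ge1$,*
$$h(g)=(g+1)\coth\tfrac{(g+1)\theta}2-g\coth\tfrac{g\theta}2 .$$

With $f(y)=y\coth y$ we have $h(g)=\int_g^{g+1}f'(\theta y/2)\,dy$. The function $f'$ is increasing and equals $2y/3+O(y^3)$. Therefore
$$h(g)\ge c\min(\theta g,1)\quad(g\ge1),\qquad h(g)=\theta g/3+O(\theta)\quad(|g|=O(D)).\tag1$$
The triangle inequality also gives
$$M_\pi(\sigma)\ge\phi^{d(\pi,\pi')}M_{\pi'}(\sigma).\tag2$$

For $D<x\le n-D$, call $x-D,\dots,x-1$ the *left neighbors* of $x$, and $x+1,\dots,x+D$ its *right neighbors*. Let $Z_x$ be the largest absolute difference between the numbers of left and right neighbors in a prefix of $\sigma$.

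**Lemma 2.2 (Balance).** *Under $M_{\rm id}$, $\Pr(Z_x\ge\lambda\sqrt D)\le Ce^{-\lambda^2/4}$.*

*Proof.* By Fact 2.1(b), the order of $x$ and its neighbors has a density with respect to the uniform law whose second moment is $\prod_{j\le2D+1}(1+O(\theta^2j^2))=O(1)$. Under the uniform law, the difference is a simple random bridge of length $2D$. By reflection, its absolute value reaches $m$ with probability at most $2\binom{2D}{D+m}/\binom{2D}{D}\le2e^{-m^2/(2D)}$. Apply Cauchy–Schwarz. ∎

Call a polynomially bounded statistic $R$ *local for $\pi$* if, whenever all displacements from $\pi$ are less than $\ell$, it equals a constant plus $\sum_xR_x$. Here each $R_x$ is a function, bounded by $O(\ell^2)$, of the positions of the elements within $O(\ell)$ of $x$ in $\pi$. For example, any combination of the $z_{ab}$ with coefficients in $[-1,1]$ is local for every $\pi$.

**Lemma 2.3 (Concentration).** *If $R$ is local for $\pi$, then $|R-\mathbf E_\pi R|\le\ell^4\sqrt n$ w.o.p. under $M_\pi$.*

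*Proof.* When all displacements are less than $\ell$, the position of $x$ is determined by its comparisons with the elements within $2\ell$ of it in $\pi$. These are determined by $O(\ell)$ consecutive $V_j$. So w.o.p. $R$ equals a function of the $V_j$ in which each variable has influence $O(\ell^3)$. Apply McDiarmid's inequality. ∎

## 3 Overview of the Results

The learner receives $N$ samples from $P=(1-w)M_{\pi_1}+wM_{\pi_2}$, and knows $\phi$ and $w$. Its *error* is the Kendall-Tau distance from its output to $\pi_2$. Lower bounds in this setting also apply to the more general setting of [ABSV14].

Each pair has bias at least $(1-w)\rho-w\ge\theta/3$ towards its order in $\pi_1$. So pairwise majority finds $\pi_1$ from $O(\theta^{-2}\log n)$ samples. From now on we take $\pi_1=\mathrm{id}$ as known, and write $\pi$ for $\pi_2$.

A *statistical query* to the oracle $\mathrm{VSTAT}(N)$ of [FGRVX17] is a function $f$ from rankings to $[0,1]$. The oracle returns any number within $\max\{1/N,\sqrt{\mu(1-\mu)/N}\}$ of $\mu=\mathbf E_Pf$. This models algorithms that use $N$ samples through empirical averages, including moment and tensor methods. A query may depend on the entire ranking.

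**Theorem 3.1 (Lower bound).** *Fix $\delta\in(0,1/2)$ and let $N\le n^{-\delta}/w^2$. There are $c>0$, a distribution on $\pi$ and a valid $\mathrm{VSTAT}(N)$ oracle for which every algorithm making at most $n^{c\log n}$ queries has error at least $\frac1{16}n^{1/2-\delta}\theta^{-4/3}$ with probability $1-o(1)$.*

**Theorem 3.2 (Matching algorithm).** *Let $N=\lceil\ell^{18}/w\rceil$. There is a polynomial time algorithm that, with probability $1-o(1)$, outputs $\pi$ or $\mathrm{id}$, and outputs $\pi$ if $d(\pi,\mathrm{id})\ge\sqrt n\,\theta^{-4/3}\log^{12}n$. It uses either $N$ samples or $O(n^2)$ queries to $\mathrm{VSTAT}(N)$.*

In particular, its error is $\tilde O(\sqrt n\,\theta^{-4/3})$ for every $\pi$. We have not optimized the powers of $\ell$ and $\log n$.

**Theorem 3.3 (Unlimited computation).** *With $\lceil\ell^{18}/w\rceil$ samples and time $n^{O(\ell^2)}$, the threshold in Theorem 3.2 can be lowered to $\theta^{-2}\log^7n$. Conversely, if $N\le n^{-\delta}/w^2$, then every estimator has error $\Omega(\theta^{-2}\log n)$ on some $\pi$ with probability at least $1/2-o(1)$.*

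The last theorem uses two conjectures. The *planted clique conjecture* (see [HWX15]) says that every polynomial time test has advantage $o(1)$ in detecting a random clique of size $M^{1/2-\Omega(1)}$ planted in $G(M,1/2)$. The *bipartite* conjecture [BB20] says the same for a random bipartite graph with polynomially related sides $M,m$ and a planted biclique with sides $M^{1/2-\Omega(1)}$ and $m^{1/2-\Omega(1)}$.

**Theorem 3.4 (Constant noise).** *Fix a rational $\phi\in[1/2,1)$. Suppose the learner is promised that $\|\pi-\mathrm{id}\|_\infty\ge A$, where $A=0$ is allowed.*

*(a) In polynomial time, $O((1/w+\phi^A/w^2)\log n)$ samples suffice to recover $\pi$ with probability $1-o(1)$.*

*(b) Fix $0\le\kappa<\alpha<\gamma<2\alpha-\kappa$ and $0<\beta<1/2$, and let $A=\lceil\kappa\log_{1/\phi}n\rceil$. Under the bipartite conjecture, no polynomial time algorithm with $n^\gamma$ samples achieves error at most $n^\beta$ with probability $2/3$, even if also promised that $d(\pi,\mathrm{id})\ge10n^\beta$. If $\beta<\min(\alpha-\kappa,\,1+\alpha-\gamma)$, the ordinary conjecture suffices.*

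The upper bounds in Theorems 3.2 and 3.3 use one procedure. A *filter* is an event of negligible probability under $M_{\rm id}$.

> **Algorithm 1: Recover-From-Filters.** Input: samples and a family $\mathcal F$ of filters.
>
> 1. For every $F\in\mathcal F$ and ordered pair $(a,b)$, compute the empirical mean of $1_{F\cap F^{ab}}\,z_{ab}$.
> 2. If this mean exceeds $w\rho\ell^{-6}/2$, record that $a$ precedes $b$.
> 3. If the transitive closure of the records is a total order, output it. Otherwise output $\mathrm{id}$.

The efficient algorithm needs only two filters.

## 4 Hiding the Second Ranking

Let $s=\lfloor n^{1/2-\delta}\theta^{-2/3}\rfloor$ and $B=\lfloor n/s\rfloor$. Since $\theta\ge n^{-1/4}$, we have $B\ge n^\delta D^2-1$. Take $s$ disjoint blocks of $B$ consecutive elements.

A *move* $u=(x,\epsilon)$, with $\epsilon=\pm1$, removes $x$ from the identity ranking and reinserts it at position $x+\epsilon D$. Call the result $\pi_u$. In each block, independently choose a uniform move with $x$ outside the first and last $D$ elements of the block. Let $\pi$ perform all $s$ moves.

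The likelihood ratio of a ranking $\pi'$ is
$$L_{\pi'}=M_{\pi'}/M_{\rm id}=\exp\Big(-\theta\sum_{e\in\mathrm{Inv}(\pi')}z_e\Big).$$
Write $L_u=L_{\pi_u}$ and $k(u,v)=\mathbf E_{\rm id}[L_uL_v]$.

**Lemma 4.1 (Cancellation).** *For independent random moves $u,v$ in one block, $k=k(u,v)$ is bounded by a constant, and both $|\mathbf E(k-1)|$ and $\mathbf E(k-1)^2$ are $O(\theta^2D/B)$.*

*Proof.* Let $u=(x,\epsilon)$ and $v=(x',\epsilon')$.

**Case 1: $x=x'$.** Each likelihood ratio has mean one and equals $1+O(\theta D)$. So $|k-1|=O(\theta^2D^2)$.

Let $X_\pm$ be the sum of $z_e$ over the inversions of the move $(x,\pm1)$. Then $X_++X_-$ is twice the difference between the numbers of left and right neighbors ranked before $x$. By Lemma 2.2, its second moment is $O(D)$. Summing over the four pairs of signs,
$$\sum_{\epsilon,\epsilon'}(k-1)=\mathbf E_{\rm id}\big(L_{(x,1)}+L_{(x,-1)}-2\big)^2=\mathbf E_{\rm id}\big(-\theta(X_++X_-)+O(\theta^2D^2)\big)^2=O(\theta^2D).$$
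The last step uses $\theta^4D^4\le\theta^2D$.

**Case 2: $t=x'-x>0$.** By Fact 2.1(b), $k$ depends only on $t,\epsilon,\epsilon'$, and $k=1$ if $t>2D$. Suppose $t\le2D$.

Keep the elements other than $x,x'$ in their original order. Insert $x$ among them as in $\pi_u$, and $x'$ as in $\pi_v$, breaking a tie arbitrarily. Call this ranking $\pi_{uv}$. Apart from the pair $e=(x,x')$, its inversion set is the disjoint union of those of $\pi_u$ and $\pi_v$. Hence
$$L_uL_v=L_{\pi_{uv}}\exp(-\theta Jz_e),\qquad J=1_{e\in\mathrm{Inv}(\pi_u)}+1_{e\in\mathrm{Inv}(\pi_v)}-1_{e\in\mathrm{Inv}(\pi_{uv})}.$$
Taking expectations gives the exact formula
$$k=\cosh(\theta J)-\sinh(\theta J)\,h\big(\pi_{uv}(x')-\pi_{uv}(x)\big).$$
The argument of $h$ is within $2$ of $g=t+(\epsilon'-\epsilon)D$. By (1),
$$k-1=-\theta^2Jg/3+O(\theta^2).\tag3$$
In (3) we may replace the last indicator in $J$ by $1_{g<0}$, since the two differ only when $|g|\le2$. We obtain the following values.

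| $(\epsilon,\epsilon')$ | $g$ | $J$ | $\sum_{t=1}^{2D}Jg$ |
|---|---|---|---|
| $(+,+)$ | $t$ | $1_{t\le D}$ | $D^2/2+O(D)$ |
| $(-,-)$ | $t$ | $1_{t\le D}$ | $D^2/2+O(D)$ |
| $(-,+)$ | $t+2D$ | $0$ | $0$ |
| $(+,-)$ | $t-2D$ | $2\cdot1_{t\le D}-1_{t<2D}$ | $-D^2+O(D)$ |

The quadratic terms cancel. So the sum of $k-1$ over $t$ and the signs is $O(\theta^2D)$. By (3), each single term is also $O(\theta^2D)$.

We now average over $u,v$. There are $B'=B-2D$ choices of $x$, and $B'-t$ pairs at distance $t$. Replacing $B'-t$ by $B'$ changes the average by $O(\theta^2D^3/B^2)=O(\theta^2D/B)$. The two cases therefore give the bound on $|\mathbf E(k-1)|$. They also give
$$\mathbf E(k-1)^2=O\big((\theta^4D^4+D\cdot\theta^4D^2)/B\big)=O(\theta^2D/B).\qquad∎$$

*Proof of Theorem 3.1.* For independent copies $\pi,\pi'$, let $K=\mathbf E_{\rm id}[L_\pi L_{\pi'}]$. Blocks have independent orders, so $K$ is a product of $s$ independent copies of $k$. Expanding $(1+(k-1))^q$ and using Lemma 4.1 gives $\mathbf Ek^q\le1+C^q\theta^2D/B$ for every integer $q\ge1$. Since $s\theta^2D/B\le2n^{-2\delta}$, some integer $q=\Omega(\log n)$ satisfies
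$$\mathbf EK^q\le2.\tag4$$

The oracle answers a query $f$ by $\mu_0=\mathbf E_{\rm id}f$ whenever this is valid. Suppose it is invalid for $\pi$. Let $\mu$ be the true mean and $\Delta=|\mu-\mu_0|$. Then
$$\mathrm{Var}_{\rm id}f\le\mu_0(1-\mu_0)\le\mu(1-\mu)+\Delta\le2N\Delta^2 .$$
Also $\mu-\mu_0=w\,\mathbf E_{\rm id}[(f-\mu_0)L_\pi]$, so the variance is positive.

Let $\mathcal B$ be the set of such $\pi$ with a given sign of $\mu-\mu_0$, and let $p$ be its probability. Average over $\mathcal B$ and apply Cauchy–Schwarz, followed by Hölder's inequality and (4):
$$\frac1{2Nw^2}\le\mathbf E[K\mid\pi,\pi'\in\mathcal B]\le(2/p^2)^{1/q}.$$
Thus $p^2\le2(2n^{-\delta})^q=n^{-\Omega(\log n)}$.

Fix the algorithm's coins and run it on the answers $\mu_0$. This fixes its queries and its output $\hat\pi$. For small enough $c$, a union bound shows that all these answers are valid with probability $1-o(1)$ over $\pi$.

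Distinct moves share at most one inversion. So in each block, at most two moves are at distance less than $D/2$ from the restriction of $\hat\pi$. (For $D\ge2$ there is at most one, and for $D=1$ each swap arises from at most two moves.) Since $B'\to\infty$, with probability $1-o(1)$ at least half the blocks contribute error at least $D/2$. The total is at least $sD/4\ge\frac1{16}n^{1/2-\delta}\theta^{-4/3}$. ∎

## 5 Reducing from Planted Clique

Here we prove Theorem 3.4(b). Subsampling the graph to obtain independent rows follows Berthet and Rigollet [BR13]. Coins with real biases are simulated with exponentially small error.

**A matrix with independent rows.** Choose $\zeta$ and $\eta>0$ with $\gamma-\alpha<\zeta<\zeta+\eta<\alpha-\kappa$. For the ordinary conjecture, also require $\beta<\zeta$ and $\zeta+\eta<1-\beta$. The hypotheses permit this. Put
$$M=\lceil n^{2\zeta+\eta}\rceil,\qquad K=\lceil n^\zeta\rceil,\qquad p=K/M,\qquad R=\lfloor M/\log n\rfloor .$$

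In the bipartite case, use sides $M$ and $m=\lfloor n/3\rfloor$ with planted sides $K$ and $\lceil10n^\beta\rceil$, and keep $R$ rows of the adjacency matrix. In the ordinary case, use $M$ vertices and a clique of size $K$. Take $R$ vertices as rows, and $m=\min(\lfloor n/3\rfloor,R)$ other vertices as columns.

Drawing $t$ of $M$ two-colored balls without replacement is within total variation $4t/M$ of drawing with replacement [DF80]. So, up to total variation $o(1)$, the planted matrix has the following form. There is a set $S$ of at least $10n^\beta$ columns; in the ordinary case this uses $pm\gg n^\beta$. Each row is independently *special* with probability $p$. Special rows have ones on $S$, and all other entries are fair coins. Without planting, all entries are fair coins.

**From rows to rankings.** Let $\pi_\emptyset$ move element $n$ up by $A$ places. Let $\pi_S$ also swap the pairs $(2j-1,2j)$ for $j\in S$. Then $\pi_S$ satisfies both promises.

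By Fact 2.1(c), under $M_{\pi_S}$ the orders within the $m$ pairs are independent of each other and of the ranking up to these swaps. The law of the latter does not depend on $S$. Pair $j$ is inverted with probability $1/(1+\phi)$ if $j\in S$, and $\phi/(1+\phi)$ otherwise.

Given a row, draw a ranking from $M_{\pi_\emptyset}$ and reset the order within each pair. Invert pair $j$ with probability $1/(1+\phi)$ if the $j$-th bit is one, and $(2\phi-1)/(1+\phi)$ if it is zero. A fair bit then gives probability $\phi/(1+\phi)$. So each row yields an exact sample from
$$Q=(1-p)M_{\pi_\emptyset}+pM_{\pi_S}.$$

**Adding the majority.** We have
$$(1-w)M_{\rm id}+wM_{\pi_S}=\frac wp\,Q+\Big[(1-w)M_{\rm id}-\frac wp(1-p)M_{\pi_\emptyset}\Big].$$
Since $w/p=o(\phi^A)$, inequality (2) shows that the bracket lies between $M_{\rm id}/2$ and $M_{\rm id}$ pointwise. It does not depend on $S$, so we can sample from its normalization by rejection. Each sample of the mixture thus consumes a row with probability $w/p$. As $n^\gamma w/p=o(R)$, the first half of the rows suffices with probability $1-o(1)$.

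**The test.** Run the learner on these samples, within its time bound. Let $\hat S$ be the set of $j\le m$ whose pair is inverted in its output. Accept if $|\hat S|\ge n^\beta$ and some row in the second half has ones on at least three quarters of $\hat S$.

Without planting, these rows are independent of $\hat S$. So we accept with probability at most $Re^{-n^\beta/8}=o(1)$.

With planting, the learner succeeds with probability at least $2/3-o(1)$. In that case $|\hat S\triangle S|\le n^\beta$, so $|\hat S|\ge9n^\beta$ and at least $8/9$ of $\hat S$ lies in $S$. Since $pR\to\infty$, the second half contains a special row with probability $1-o(1)$, and we accept. This contradicts the conjecture. ∎

## 6 Recovering the Complete Ranking

Say that a filter $F$ *exposes* $\pi$ if $M_\pi(F\cap F^{ab})\ge\ell^{-6}$ for all $a,b$ adjacent in $\pi$. The filter may select a small and biased part of the minority. Intersecting it with $F^{ab}$ keeps that bias from reversing the comparison of $a$ and $b$.

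**Lemma 6.1.** *Let $\log|\mathcal F|\le\ell^3$ and $N\ge\ell^{18}/w$. Then w.o.p. Algorithm 1 outputs $\pi$ or $\mathrm{id}$, and it outputs $\pi$ if some filter in $\mathcal F$ exposes $\pi$.*

*Proof.* Each statistic has second moment at most $2w$. By Bernstein's inequality, its empirical mean errs by more than $w\rho\ell^{-6}/4$ with probability at most
$$2\exp(-cNw\rho^2\ell^{-12})\le2\exp(-c\ell^4).$$
So w.o.p. all the means are this accurate.

Up to a negligible term, the true mean is $w\,\mathbf E_\pi[1_{F\cap F^{ab}}z_{ab}]$. By Fact 2.1(c), this is at most zero if $b$ precedes $a$ in $\pi$. So every record is correct. If $F$ exposes $\pi$ and $a$ immediately precedes $b$ in $\pi$, it is at least $w\rho\ell^{-6}$. So every adjacent pair is recorded. ∎

Each statistic is a difference of two indicators with means at most $2w$. Hence $\mathrm{VSTAT}(N)$ supplies the same accuracy.

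**Lemma 6.2.** *Let $R$ be polynomially bounded and $\tau\ge1$. Suppose that*

1. *$R\le\tau$ w.o.p. under $M_{\rm id}$;*
2. *$\mathbf E_\pi R\ge3\tau$;*
3. *w.o.p. under $M_\pi$, we have $R\le\mathbf E_\pi R+\ell^5\tau$, and exchanging two elements adjacent in $\pi$ changes $R$ by less than $\tau$.*

*Then $\{R>\tau\}$ is a filter that exposes $\pi$.*

*Proof.* Let $p=M_\pi(R\ge\mathbf E_\pi R-\tau)$. Taking the mean of $R-\mathbf E_\pi R$ gives $0\le p\ell^5\tau-(1-p)\tau+o(1)$. So $p\ge1/(2\ell^5)$. On this event $R\ge2\tau$, and outside a negligible set $R$ remains above $\tau$ after the exchange. ∎

## 7 Detecting Short Inversions

Let $x_i$ be the element in position $i$ of $\sigma$. Let $\mathcal H_i$ be the history $x_1,\dots,x_i$, and let $I=\{3\ell,\dots,n-3\ell\}$. Define
$$\psi(x,y)=\begin{cases}1&0<x-y\le D,\\-\phi&0<y-x\le D,\\0&\text{otherwise.}\end{cases}$$
By the equality in Fact 2.1(c), a pair that $\pi$ does not invert contributes exactly zero to the mean of $\psi(x_i,x_{i+1})$. Thus
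$$\mathbf E_\pi[\psi(x_i,x_{i+1})\mid\mathcal H_{i-1}]=(1-\phi^2)\sum_{\substack{(a,b)\in\mathrm{Inv}(\pi)\\b-a\le D}}\Pr(x_i=b,\ x_{i+1}=a\mid\mathcal H_{i-1}).\tag5$$
We now replace this test by one with the same mean and smaller fluctuations.

### 7.1 Spreading the Test

**Lemma 7.1.** *There are efficiently computable weights $\omega$, supported on $\{1,\dots,U\}$ with $U\le1/\theta$, such that*
$$\max_u|\omega(u)|=O(\theta\log^4n),\qquad\sum_{u\in\mathbb Z}|\omega(u+1)-\omega(u)|=O(\theta\log^6n).$$
*Moreover, for every center, every $i\in I$, every history $\mathcal H_i$ and every element $y$, the difference*
$$\sum_u\omega(u)\Pr(x_{i+u}=y\mid\mathcal H_i)-\Pr(x_{i+1}=y\mid\mathcal H_i)$$
*is negligible.*

*Proof.* Let $r=\lceil\log^2n\rceil$ and $U=\lfloor1/(10\theta)\rfloor$. If $U<20r^2$, use $U=1$ and $\omega(1)=1$ instead, and all the claims hold.

Otherwise, let $\omega$ on $\{1,\dots,U\}$ be the polynomial of degree at most $r$ such that $\sum_u\omega(u)f(u)=f(1)$ for all polynomials $f$ of degree at most $r$. Let $m$ be its maximum modulus on $[1,U]$. Markov's inequality for polynomials bounds its derivative by $2r^2m/(U-1)$. So $|\omega|\ge m/2$ at $U/(10r^2)$ or more integers, and
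$$\frac{m^2U}{40r^2}\le\sum_u\omega(u)^2=\omega(1)\le m .$$
This gives the first bound. The second follows because the polynomial has at most $r$ monotone pieces.

It remains to show that $\Pr(x_{i+u}=y\mid\mathcal H_i)$ is negligibly close, for $1\le u\le U$, to a polynomial in $u$ of degree at most $r$. We may assume that $y$ has not yet appeared. At least $2\ell$ elements remain at each of these steps. So, at negligible cost, we may suppose that infinitely many remain, and that the $k$-th is chosen with probability $(1-\phi)\phi^{k-1}$.

Let $v$ be the number of remaining elements ahead of $y$ in the center. In one step, $y$ is chosen with probability $(1-\phi)\phi^v$. Otherwise $v$ evolves by the substochastic operator
$$(Tf)(v)=(1-\phi^v)f(v-1)+\phi^{v+1}f(v).$$
With $f_j(v)=\phi^{jv}$, the probability we want is
$$(1-\phi)(T^{u-1}f_1)(v)=(1-\phi)\sum_{k\ge0}\binom{u-1}k\big((T-1)^kf_1\big)(v).\tag6$$
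Direct substitution gives
$$(T-1)f_j=(\phi^{-j}-1)f_j-(\phi^{-j}-\phi)f_{j+1}.$$
For $j\theta\le1$, these coefficients have total absolute value at most $5j\theta$. Since $0\le f_j\le1$, induction gives $|(T-1)^kf_1|\le(5\theta)^kk!$ for $k\le U$. The $k$-th term of (6) is therefore at most $(5\theta u)^k\le2^{-k}$ in absolute value. Truncating at $k=r$ gives the required polynomial. ∎

Our statistic is
$$Y=\sum_{i\in I}Y_i,\qquad Y_i=\sum_u\omega(u)\,\psi(x_i,x_{i+u}).$$
By Lemma 7.1, $\mathbf E_\pi[Y_i\mid\mathcal H_{i-1}]$ equals the right side of (5) up to a negligible term.

### 7.2 The Mean under the Minority

Call an inversion $(a,b)$ of $\pi$ *short* if $b-a\le D$, $\pi(a)-\pi(b)\le D$, and $4\ell\le\pi(b)\le n-4\ell$. Let $d_{\rm short}$ be the number of short inversions.

**Lemma 7.2.** $\mathbf E_\pi Y\ge c\,\theta\,d_{\rm short}/\ell-o(1)$.

*Proof.* All terms in (5) are nonnegative. So it suffices to show that each short inversion satisfies $\sum_{i\in I}\Pr(x_i=b,x_{i+1}=a)\ge c/\ell$. By (2), moving $a$ to just after $b$ in the center changes probabilities by a factor of at most $\phi^{-D}\le e$. We may therefore assume that $a$ immediately follows $b$ in $\pi$.

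Let $p_i=\Pr(x_i=b\mid\mathcal H_{i-1})$ if $a$ has not appeared before step $i$, and $p_i=0$ otherwise. When $b$ is chosen, $a$ inherits its rank in a smaller set. So $a$ comes next with probability at least $p_i$. Thus
$$\Pr(x_i=b,\ x_{i+1}=a)\ge\mathbf Ep_i^2\ge(\mathbf Ep_i)^2 .$$
Now $\sum_i\mathbf Ep_i=\Pr(b\text{ precedes }a)\ge1/2$. All but a negligible part of this sum comes from the indices with $|i-\pi(b)|<\ell$, which lie in $I$. Cauchy–Schwarz over these indices completes the proof. ∎

### 7.3 The Fluctuations under the Majority

**Lemma 7.3.** *Under $M_{\rm id}$, w.o.p. $|Y|\le\theta\sqrt{nD}\log^9n$.*

*Proof.* Call $x$ *interior* if $D<x\le n-D$. By Lemma 2.2 and Fact 2.1(d), w.o.p. every interior $x$ has $Z_x\le\sqrt D\log n$, and positions $3\ell,\dots,n-2\ell$ contain only interior elements. Call this event $G$. By Markov's inequality, w.o.p. all the conditional probabilities $\Pr(G^c\mid\mathcal H_t)$ are negligible too.

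On $G$, for interior $x$, the sum of $\psi(x_i,x)$ over any interval of positions is at most $2Z_x+(1-\phi)D=O(\sqrt D\log n)$ in absolute value. The same holds for $\psi(x,x_i)$. By summation by parts, weighting such a sum by a shift or reflection of $\omega$ gives absolute value at most
$$\Lambda=C\theta\sqrt D\log^7n .$$
In particular, $|Y_i|\le\Lambda$ on $G$.

We bound the martingale increment $\mathbf E[Y\mid\mathcal H_t]-\mathbf E[Y\mid\mathcal H_{t-1}]$. By (5), each $\mathbf E[Y_i\mid\mathcal H_{i-1}]$ is negligible. So the terms $i>t$ contribute negligibly, and the term $i=t$ contributes $O(\Lambda)$ w.o.p. The terms $i<t$ contribute
$$\sum_{j=t}^{t+U}\sum_x\Big[\sum_{i\in I,\,i<t}\omega(j-i)\psi(x_i,x)\Big]\Big(\Pr(x_j=x\mid\mathcal H_t)-\Pr(x_j=x\mid\mathcal H_{t-1})\Big).$$
The bracket vanishes unless $3\ell\le j\le n-2\ell$. So w.o.p. the non-interior $x$ contribute negligibly. For interior $x$, the bracket is at most $\Lambda$ in absolute value on $G$.

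We claim that the absolute differences of probabilities sum to $O(1)$. By convexity, it suffices to compare two possible values $x',x''$ of $x_t$. These two elements contribute at most $4$ in total. For any other remaining element, the ranks in the two restricted centers differ by at most one. By Fact 2.1(a) and (c), its probability of taking position $j$ changes by a factor between $\phi$ and $1/\phi$. So the other elements contribute at most $1/\phi-1\le2\theta$ for each $j$. There are $O(1/\theta)$ values of $j$, which proves the claim.

Hence all $n$ increments are $O(\Lambda)$ w.o.p., and they are always polynomially bounded. Truncating them at $O(\Lambda)$ and recentering changes their sum negligibly, w.o.p. Since $\mathbf EY$ is negligible, Azuma's inequality gives $|Y|=O(\Lambda\sqrt n\log n)$ w.o.p. ∎

## 8 Wrapping up the Proofs

*Proof of Theorem 3.2.* Run Algorithm 1 with the events $\{X>\tau_X\}$ and $\{Y>\tau_Y\}$, where
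$$X=d(\sigma,\mathrm{id})-\mathbf E_{\rm id}\,d(\sigma,\mathrm{id}),\qquad\tau_X=\ell\sqrt n\log n,\qquad\tau_Y=\theta\sqrt{nD}\log^9n .$$

We check conditions 1 and 3 of Lemma 6.2. For $Y$, condition 1 is Lemma 7.3. For $X$, it follows from Hoeffding's inequality, since the $V_j$ are independent and w.o.p. at most $\ell$.

Both statistics are local for every $\pi$; for $Y$, group the terms by the element $x_i$. Both thresholds are at least $\sqrt n/\ell$, so Lemma 2.3 gives the first part of condition 3. Exchanging two elements adjacent in $\pi$ changes $X$ by $O(\ell)$ w.o.p., and changes $Y$ by $O(D\max|\omega|)$. This gives the second part.

By Lemmas 6.1 and 6.2, it remains to bound $d(\pi,\mathrm{id})$ when $\mathbf E_\pi X<3\tau_X$ and $\mathbf E_\pi Y<3\tau_Y$. We divide the inversions $(a,b)$ of $\pi$ into three classes.

*The $\pi$-gap exceeds $D/4$.* Call these inversions *long*, and let $d_{\rm long}$ be their number. Since $\mathbf E_\pi d(\sigma,\pi)=\mathbf E_{\rm id}d(\sigma,\mathrm{id})$, equation (1) gives
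$$\mathbf E_\pi X=\sum_{(a,b)\in\mathrm{Inv}(\pi)}h(\pi(a)-\pi(b))\ge c\,\theta D\,d_{\rm long}.$$
So $d_{\rm long}=O(\sqrt n\,\theta^{-4/3}\log^3n)$.

*The $\pi$-gap is at most $D/4$, and $b-a>D$.* One endpoint $x$ then has $|\pi(x)-x|>D/2$. Such an $x$ is inverted with more than $D/2$ elements on one side of it in $\pi$. So it belongs to at least $D/4$ long inversions, and there are at most $8d_{\rm long}/D$ such elements. Each belongs to at most $D/2$ pairs of $\pi$-gap at most $D/4$. This class therefore has at most $4d_{\rm long}$ members.

*The $\pi$-gap is at most $D/4$, and $b-a\le D$.* All but $O(\ell D)$ of these inversions are short. By Lemma 7.2, $d_{\rm short}=O(\ell\sqrt{nD}\log^9n)$.

The three classes total $O(\sqrt n\,\theta^{-4/3}\log^{11}n)$. ∎

*Proof of Theorem 3.3.* We use two kinds of filters. The first is $\{|\sigma(x)-x|\ge\ell\}$, for each $x$. By Fact 2.1(d), one of these exposes $\pi$ if $\|\pi-\mathrm{id}\|_\infty>2\ell$.

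For the second kind, take any set $E$ of pairs $e=(a,b)$ whose intervals $[a,b]$ are disjoint. Put $h_e=h(b-a)$, and require $H=\sum_{e\in E}h_e^2$ to lie in $[\log^2n,\log^2n+1]$. Let
$$R=\sum_{e\in E}h_e(h_e-z_e),\qquad\tau=H/3 .$$
The $z_e$ are independent under $M_{\rm id}$, so Hoeffding's inequality gives condition 1 of Lemma 6.2. Condition 3 holds because $|R|\le2H/\rho$ and an exchange changes $R$ by at most $4$. If $E\subseteq\mathrm{Inv}(\pi)$, then $\mathbf E_\pi R\ge H$, which is condition 2. Since $|E|\le H/\rho^2$, there are $n^{O(\ell^2)}$ filters, and Lemma 6.1 applies.

Suppose that $\|\pi-\mathrm{id}\|_\infty\le2\ell$ and $d(\pi,\mathrm{id})\ge\theta^{-2}\log^7n$. Repeatedly select a remaining inversion with the largest value of $g=b-a$, and discard all inversions whose intervals meet its interval. Each step removes at most $\binom{3g+1}2\le6g^2$ inversions. Also $g\le4\ell$, so $h(g)\ge cg/\ell$. The selected pairs therefore satisfy
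$$\sum h_e^2\ge c\,d(\pi,\mathrm{id})/\ell^2\ge\log^2n .$$
A subset of them is an admissible $E$, and its filter exposes $\pi$.

For the converse, let $\pi$ swap $m=\lfloor\frac\delta4\theta^{-2}\log n\rfloor$ disjoint adjacent pairs. Then
$$\chi^2(P\,\|\,M_{\rm id})\le w^2\big(1+(1-\phi)^2/\phi\big)^m\le w^2n^{\delta/2}=o(1/N).$$
So $N$ samples distinguish the centers $\pi$ and $\mathrm{id}$ with advantage $o(1)$. No output is at distance less than $m/2$ from both. ∎

*Proof of Theorem 3.4(a).* Let $F_x=\{|\sigma(x)-x|\ge A-A_0\}$ for a large constant $A_0$. By Fact 2.1(d), $M_{\rm id}(F_x)=O(\phi^A)$. If $|\pi(x)-x|\ge A$, the same fact gives $M_\pi(F_x\cap F_x^{ab})\ge1/2$ for all $a,b$ adjacent in $\pi$.

For each $x,a,b$, let $f=1_{F_x\cap F_x^{ab}}z_{ab}$. Estimate
$$\mathbf E_Pf-(1-w)\mathbf E_{\rm id}f=w\,\mathbf E_\pi f,$$
using the data for the first term and simulated samples for the second. The second moments are $O(\phi^A+w)$. By Bernstein's inequality, the stated sample size makes all $O(n^3)$ estimates accurate to $w\rho/8$ with probability $1-o(1)$.

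Record that $a$ precedes $b$ when an estimate exceeds $w\rho/4$. As in Lemma 6.1, all records are correct and they include every adjacent pair of $\pi$. ∎

Finally, at constant noise the error $\tilde O(\sqrt n)$ is also attainable with unknown and unequal parameters, as in [ABSV14]. The method is distance-based clustering, in the spirit of [CDKL15].

**Proposition 8.1.** *Fix $\phi\in[1/2,1)$, and let the two components have unknown parameters $\phi_1,\phi_2\le\phi$. From $\lceil\log^2n/w\rceil$ samples, a polynomial time algorithm achieves error $\tilde O(\sqrt n)$ with probability $1-o(1)$.*

*Proof.* Let $\mu_j$ be the mean of $(z_{ab})_{a<b}$ in component $j$. Put $\Gamma=\|\mu_1-\mu_2\|^2/2$, so that $\Gamma\ge2\rho^2d(\pi,\mathrm{id})$. Independent samples from components $j,j'$ have mean distance $(\binom n2-\langle\mu_j,\mu_{j'}\rangle)/2$. The proof of Lemma 2.3 applies to both components. Using it for each sample in turn shows that w.o.p. all pairwise distances are within $\tau=2\ell^4\sqrt n$ of their means.

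With probability $1-o(1)$, the first two samples $\sigma_1,\sigma_2$ come from the majority, and $\Theta(\log^2n)$ others come from the minority. Give each pair of other samples the score
$$d(\sigma,\sigma_1)+d(\sigma',\sigma_1)-d(\sigma,\sigma')-d(\sigma_1,\sigma_2).$$
The score is within $4\tau$ of $\Gamma$ if both samples come from the minority, and within $4\tau$ of zero otherwise.

If some score exceeds $12\tau$, then $\Gamma>8\tau$. The pairs scoring above $4\tau$ then identify the minority exactly, and its pairwise majority is $\pi$ w.o.p. Otherwise $\Gamma\le16\tau$, and the output $\mathrm{id}$ has error $\tilde O(\sqrt n)$. ∎
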